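# How Non-Identifiable Is a Random PCFG?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic context-free grammars (PCFGs) are not identifiable: almost every one shares its sentence distribution with a continuum of others. This paper asks how far apart these grammars are. For a uniformly random PCFG with $k$ states and $d$ word types, the answer has a sharp threshold at $d/k=1$. Below the threshold, there is a very different equivalent grammar, in which every state emits a single word. Above it, every equivalent grammar has nearly the same productions and emissions as the original, up to relabeling the states. For $(1+\delta)k\le d\le k^{1+c}$, the largest distance to an equivalent grammar is $\Theta(k/(d\log k))$. The cause is nonnegativity of the probabilities, although none of them is zero and there are no anchor words.

## 1 Introduction

Unsupervised grammar induction seeks syntactic categories, and the rules relating them, from raw sentences. Hsu, Kakade and Liang [1] asked when infinite data determines these parameters. They evaluated the rank of a Jacobian at a uniformly random parameter vector, found that the PCFG is not identifiable, and turned to models with factorized productions.

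A Jacobian gives the dimension of the set of parameters that explain the data, but not its size. If this set is a small neighborhood of the truth, the categories can still be learned for most purposes. If it is large, they cannot. In this paper, we determine which is the case for the unrestricted PCFG of [1], at the same uniformly random point.

Earlier guarantees are of two kinds. Spectral methods treat a grammar as a weighted tree automaton, which is defined only up to a linear change of basis of the states [2, 3, 4]. Such a change can mix the categories arbitrarily. Methods that recover the categories use additional structure, such as factorized productions [1], anchor words [5], or sparse layered rules [6]. Dense random grammars have also been studied in statistical physics [7].

The closest work concerns nonnegative matrix factorization, where positivity also restricts a change of basis [8]. Exact uniqueness there comes from zeros [9]: an infinitesimally rigid factorization of rank $k$ needs at least $k^2-k+1$ of them [10]. Ding, Ishwar and Saligrama [11] showed that a random topic matrix has approximate anchor words once the vocabulary is large enough. Neither mechanism is available to us. All our probabilities are positive, and when $d$ is polynomial in $k$, no state accounts for more than an $O(\log k/k)$ share of any row of the emission matrix.

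We show that the categories are nevertheless asymptotically determined as soon as $d\ge(1+\delta)k$. The main tool is an inequality that converts the $k^3$ sign constraints on the productions into a constraint on the change of basis. It holds for all changes of basis at once, including ill-conditioned ones chosen with knowledge of the grammar. Two explicit constructions show that the threshold and the rate are tight.

## 2 Notation

Let $[n]=\{1,\dots,n\}$, let $e_i$ be the $i$-th basis vector, and let $\mathbf 1$ be the all-ones vector. For arrays of any shape, $\|\cdot\|_p$ is the entrywise norm, $u\cdot v$ is the dot product, and scalars are added entrywise. For a matrix $A$, we write $\|A\|$ for the spectral norm, $\sigma_r(A)$ for the $r$-th largest singular value, and $A^\dagger$ for the pseudoinverse.

Throughout, $\delta>0$ is fixed and $k$ is large. The positive constants $c,C$ depend at most on $\delta$ and may change between occurrences. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $k\to\infty$, uniformly over the stated range of $d$.

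## 3 Parsing model

We use the PCFG of [1], with parameters $\theta=(\pi,B,O)$. Here $\pi\in\mathbb R^k$ is the initial distribution, and the columns of $B\in\mathbb R^{k^2\times k}$ and $O\in\mathbb R^{d\times k}$ are the production and emission distributions. A sentence of length $L$ has a uniformly random binary topology. The root state is drawn from $\pi$, pairs of children from $B$, and words from $O$.

### 3.1 Changes of basis

Let $G$ be an invertible $k\times k$ matrix with $\mathbf 1^\top G=\mathbf 1^\top$. We always write $H=G^{-1}$, with $g_j$ for the rows of $G$ and $h_i$ for the columns of $H$. Define
$$\theta^G=(\pi',B',O')=(G\pi,\ (G\otimes G)BH,\ OH).$$
All columns of $\theta^G$ sum to one. We call $G$ *feasible* if $\theta^G$ is nonnegative. Since $G$ and $H$ cancel along each edge of a parse tree, $\theta^G$ is then a PCFG with the same sentence distributions as $\theta$. This invariance is standard [2, 3]. If $\theta$ is strictly positive, every such $G$ near $I$ is feasible, which explains the non-identifiability found in [1].

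For $d\ge k$ there is no other ambiguity. The proof adapts the three-word unmixing of [1].

**Lemma 1.** *Let $d\ge k$. For almost every $\theta$, each $k$-state PCFG that agrees with $\theta$ for $L\le3$ equals $\theta^G$ for a feasible $G$.*

*Proof.* Let $P$ be $B\pi$ arranged as a $k\times k$ matrix. The three distributions are
$$O\pi,\qquad OPO^\top,\qquad \tfrac12O^{\otimes3}(B\otimes I+I\otimes B)\operatorname{vec}P .$$
Consider the linear map $\Delta\mapsto(\Delta\otimes I+I\otimes\Delta)\operatorname{vec}P$ on $\mathbb R^{k^3}$. At the attainable value $P=I/k$, an element of its kernel satisfies $\Delta_{ab,c}=-\Delta_{bc,a}$. Applying this three times gives $\Delta=0$. So for almost every $\theta$, this map and $P$ are invertible and $O$ has rank $k$.

Let $\theta'$ agree with $\theta$. Comparing ranges at $L=2$ gives $O'=OH$ with $H$ invertible, and then $\mathbf 1^\top H=\mathbf 1^\top$. After undoing this change of basis, both parameter vectors have emission matrix $O$. Lengths 1, 2 and 3 now determine $\pi$, $P$ and $B$ in turn. ∎

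### 3.2 Random PCFGs

A *random PCFG* has $\pi$ and all columns of $B$ and $O$ independent and uniform on their simplices. Put
$$N=k^3,\qquad X_{abc}=k^2B_{bc,a},\qquad \Omega=dO-1 .$$
Then $\mathbf 1^\top\Omega=0$, and a change of basis acts by
$$dO'=1+\Omega H,\qquad X'_{ijl}=(h_i\otimes g_j\otimes g_l)\cdot X. \tag{1}$$

Let $\omega\in\mathbb R^{d\times k}$ and $\xi\in\mathbb R^{k\times k\times k}$ have independent standard exponential entries. We realize $dO$ by dividing each column of $\omega$ by its average, and $X$ by dividing each slice $\xi_{a\cdot\cdot}$ by its average. W.h.p. all slice averages are $1+O(k^{-2/3})$ and $\|\xi\|_2\le2\sqrt N$, so $\|X-\xi\|_2\le k$. If $d\ge k$, then w.h.p. all column averages are $1+O(k^{-1/3})$.

We use four standard facts.

- **(P1)** If $\zeta$ is $X$, $dO$ or $k\pi$, and $a$ is fixed, then $|a\cdot(\zeta-1)|\le C(\|a\|_2\sqrt u+\|a\|_\infty u)$ with probability at least $1-2e^{-u}$. This is Bernstein's inequality. It passes to $\zeta$ by Jensen's inequality, since $\zeta$ is the conditional mean, given $\zeta$, of the underlying exponential array.
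- **(P2)** For a Lipschitz function $f$ of independent standard exponentials and $q\ge2$, we have $\|f-\mathbb Ef\|_{L^q}\le C_q\big\|\|\nabla f\|_2\big\|_{L^q}$. If $f$ is 1-Lipschitz, then $\mathbb P(|f-\mathbb Ef|>u)\le Ce^{-cu}$ [12, 13].
- **(P3)** An $m\times n$ matrix of i.i.d. centered exponential or centered Bernoulli entries has norm at most $C\sqrt{m+n}$ with probability at least $1-Ce^{-\sqrt{m+n}}$ [12, 14].
- **(P4)** A sum of at most $k$ independent variables with tails at most $Ce^{-c\sqrt u}$ is within $C\sqrt{k\log k}$ of its mean with probability at least $1-k^{-10}$. (Truncate at $\log^3k$ and apply Bernstein's inequality.)

The next lemma is a Kashin-type bound (cf. [15]).

**Lemma 2.** *If $d\ge(1+\delta)k$, then w.h.p. $\|\Omega\|\le C\sqrt d$, and $\|\Omega v\|_1\ge cd\|v\|_2$ for all $v$.*

*Proof.* Let $D$ be the diagonal matrix of column averages of $\omega$. Then $\Omega=(I-\mathbf 1\mathbf 1^\top/d)(\omega-1)D^{-1}$, so (P3) gives the first claim.

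Next, $\Omega v=(\omega-1)w+b\mathbf 1$ with $w=D^{-1}v$ and $|b|\le\sqrt k\|w\|_2$. Scale so that $\|w\|_2=1$, and take a $t$-net of the pairs $(w,b)$, of size at most $\sqrt k(3/t)^{k+1}$. If the $\ell_1$ norm is at most $td$ at some pair, it is at most $Ctd$ at a net point. At a fixed point, the $d$ coordinates are independent and log-concave with variance 1, so their densities are at most 1. The probability at that point is therefore at most $(2Ctd)^d/d!\le(2eCt)^d$. For small $t=t(\delta)$, the union bound tends to zero. ∎

## 4 Approximate identifiability

Let $\mathcal S(\theta)$ be the set of $k$-state PCFGs, with zero entries allowed, that have the same sentence distribution as $\theta$ at every length. We measure its size by the total variation distance between rule distributions, averaged over states.

**Definition 1 (Radius).** Let
$$\operatorname{dist}(\theta,\theta')=\min\frac{\|B-B'\|_1+\|O-O'\|_1}{2k},\qquad \operatorname{rad}(\theta)=\sup_{\theta'\in\mathcal S(\theta)}\operatorname{dist}(\theta,\theta'),$$
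where the minimum is over relabelings of the states of $\theta'$.

The radius is the largest error available to a learner that returns a PCFG fitting infinite data exactly. Section 5.2 explains why $\pi$ is left out.

**Theorem 1 (Radius of a random PCFG).** *For every $\delta>0$ there are $c,C>0$ such that a random PCFG $\theta$ satisfies the following w.h.p.*

*(a) If $2\le d\le k-C\log^2k$, then $\mathcal S(\theta)$ contains a PCFG in which every state emits a single word, and $\operatorname{rad}(\theta)\ge1/5$.*

*(b) If $d\ge(1+\delta)k$, then every $k$-state PCFG $\theta'$ that agrees with $\theta$ for $L\le3$ satisfies*
$$\operatorname{dist}(\theta,\theta')\le C\max\Big\{\frac{k}{d\log k},\ k^{-c}\Big\}.$$

*(c) If $(1+\delta)k\le d\le k^2$, then $\operatorname{rad}(\theta)\ge c\,k/(d\log k)$.*

Parts (a) and (c) are proved in Section 5, and part (b) in Appendix A. After decreasing $c$, they give the following picture.

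| Vocabulary size | Radius |
|---|---|
| $2\le d\le k-C\log^2k$ | $\Theta(1)$ |
| $(1+\delta)k\le d\le k^{1+c}$ | $\Theta\big(k/(d\log k)\big)$ |
| $d\ge k^{1+c}$ | $O(k^{-c})$ |

**Intuition.** The entries of $dO$ and $X$ fluctuate around 1 and come very close to 0. Suppose $H$ stretches vectors by a factor $\alpha$. The fluctuations of the emissions are multiplied by $\alpha$, so nonnegativity opposes $\alpha>1$. A production has one parent and two children, so its fluctuations are multiplied by $\alpha\cdot\alpha^{-2}$, which opposes $\alpha<1$. A rotation preserves the size of the fluctuations but creates a lower tail, unless it is close to a permutation. When $d<k$, the kernel of $O$ can be stretched freely and the first obstruction disappears.

## 5 Constructing equivalent grammars

Both constructions choose $G$ using only $O$. The matrix $G$ is then independent of $(\pi,B)$, so we can check its feasibility with (P1).

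### 5.1 Fewer words than states

> **Determinize**$(O)$:
> 1. Assign a word to each state, so that word $x$ is used $n_x\in[k/(2d),2k/d]$ times. Let $O'$ be the resulting 0/1 emission matrix.
> 2. Let $Z$ map $\ker O$ isometrically onto $\ker O'$ and vanish on $(\ker O)^\perp$.
> 3. Return $G=O'^\dagger O+k^{-1/2}Z$.

*Proof of Theorem 1(a).* Direct multiplication shows that $H=O^\dagger O'+k^{1/2}Z^\top$ and $OH=O'$. Hence $\mathbf 1^\top H=\mathbf 1^\top$. Also $Z\mathbf 1=0$, because $\mathbf 1=O^\top\mathbf 1$ is orthogonal to $\ker O$.

By (P4), every row of $dO$ has sum at least $k/2$ and squared norm at most $3k$. Since $O'^\dagger=O'^\top\operatorname{diag}(1/n_x)$, we get
$$g_j\cdot\mathbf 1\ge1/4,\qquad \|g_j\|_2\le5/\sqrt k .$$

The number $1/\|\omega^\dagger e_x\|_2$ is the distance from row $x$ of $\omega$ to the span of the other rows. Given those rows, this distance is 1-Lipschitz and has second moment at least $k-d$. By (P2), it is at least $\sqrt{k-d}/2$ for all $x$ w.h.p. The column sums of $\omega$ are at most $2k$ w.h.p., so $Oh=e_x$ has a solution of norm at most $4k/\sqrt{k-d}$. It follows that $\|h_i\|_2\le5k/\sqrt{k-d}$.

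By (1) and (P1), all entries satisfy
$$X'_{ijl}\ge\frac1{16}-\frac{C'\log k}{\sqrt{k-d}},\qquad k\pi'_j\ge\frac14-\frac{C'\log k}{\sqrt k},$$
where $C'$ is absolute. So $G$ is feasible if the constant in (a) is large.

Finally, column $a$ of $O$ is at total variation distance at least $1-\max_xO_{xa}$ from every point mass. These variables are independent, with mean $1-\frac1d\sum_{n\le d}\frac1n\ge\frac14$. Their average exceeds $1/5$ w.h.p. ∎

### 5.2 More words than states

We push every emission distribution away from the average by a factor $1+t$. This makes about $td$ entries of each column negative, and gives the productions a margin of order $t$. We spend the margin on repairing the negative entries. The repair is Hebb's rule, and $k/\log k$ is its familiar storage capacity [16].

> **Sharpen**$(O)$:
> 1. Let $t=bk/(d\log k)$ for a small constant $b$, and let $Y_{xi}=\mathbb I[\omega_{xi}\le3t]$.
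> 2. Let $\Gamma$ be $\Omega^\top Y$ with its diagonal set to zero, and let $F=(2t/k)\Gamma$.
> 3. With $\bar J=\mathbf 1\mathbf 1^\top/k$, return $H=I+(I-\bar J)(tI+F)(I-\bar J)$.

*Proof of Theorem 1(c).* The constants in this proof do not depend on $b$, and all estimates hold w.h.p. for all indices. Subscripts on $\Omega$ and $Y$ denote columns. Let $p=1-e^{-3t}$. The columns of $Y$ have sums at most $4td$, and its rows have averages $o(1)$.

*Size of the repair.* For $a\ne i$, we have $\Gamma_{ai}=\Omega_a\cdot Y_i=\Omega_a\cdot(Y_i-p)$. Given $Y_i$, these entries are independent over $a$ and subexponential at scale $\sqrt{td}$, by (P1). Given $\Omega_a$, the same holds over $i$ by Bernstein's inequality, since $\|\Omega_a\|_2\le C\sqrt d$ and $\|\Omega_a\|_\infty\le C\log k$. Applying (P4) to their squares gives
$$\|F\|_\infty=o(t/\log k),\qquad\text{all rows and columns of $F$ have norm at most }Ct\sqrt{b/\log k}. \tag{2}$$
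Moreover, $\|\Gamma\|\le2\|\Omega\|\|Y-p\|\le Cd$, so $\|F\|=o(1)$.

*Emissions.* Each column of $\Omega$ has covariance $\frac d{d+1}(I-\mathbf 1\mathbf 1^\top/d)$. Given $Y_i$, the entry $(\Omega\Gamma)_{xi}$ is therefore a sum of $k-1$ independent terms $\Omega_{xa}(\Omega_a\cdot Y_i)$, each of mean $Y_{xi}+o(1)$. By (P4), it is within $C\sqrt{k\log k}\sqrt{td}=Ck\sqrt b$ of its mean. Thus $\Omega F=2tY+O(t\sqrt b)$ entrywise.

Averaging along rows shows that $\Omega F\bar J=O(t\sqrt b)$. Since $\|\Omega\mathbf 1\|_\infty\le C\sqrt{k\log k}$, (2) gives the same bound for $\Omega\bar JF(I-\bar J)$, and $t\Omega\bar J=o(t)$. Hence
$$dO'=(1+t)\,dO-t+2tY+O(t\sqrt b).$$
If $Y_{xi}=0$, then $dO_{xi}\ge2t$. So $dO'\ge t/2$ entrywise when $b$ is small.

*Productions.* Write $H=(1+t)I+F'$. Then $F'$ satisfies (2), and $\|F'\|=o(1)$. The identities
$$G-\frac I{1+t}=-\frac{F'G}{1+t}=\frac{-F'+F'GF'}{(1+t)^2}$$
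show that the rows and entries of $G-I/(1+t)$ also obey (2). Therefore
$$h_i\otimes g_j\otimes g_l=\frac{e_i\otimes e_j\otimes e_l}{1+t}+a,\qquad \|a\|_2\le Ct\sqrt{b/\log k},\quad \|a\|_\infty=o(t/\log k).$$
The entries of this array sum to 1, because $G\mathbf 1=\mathbf 1$. By (P1),
$$X'_{ijl}=1+\frac{X_{ijl}-1}{1+t}+O(t\sqrt b)\ge t/2 .$$
The same calculation applies to $k\pi'$, so $G$ is feasible.

*Distance.* We have $H_{ii}\ge1+t/2$. By Lemma 2, $\|Oh_i-Oe_a\|_1\ge c\|h_i-e_a\|_2\ge ct/2$ for all $i,a$. This bounds the distance under every relabeling. ∎

**The initial distribution.** For $(1+\delta)k\le d\le k^{1.4}$, the sentences do not even approximately determine $\pi$. Let $\hat\pi$ be a cyclic shift of $\pi$, and let $v$ be the unit vector along $\pi-\hat\pi$. Replace $G$ above by $G(I-2vv^\top)$. By (P1) and independence, the entries of $Gv$ and $H^\top v$ are $O(\log k/\sqrt k)$. By (P1) again, the entries of $dO'$ and $X'$ then change by $O(\log^2k/\sqrt k)=o(t)$, so they stay positive. The initial distribution becomes $G\hat\pi$, which is positive as before. Its total variation distance from $\pi$ is $1/2+o(1)$.

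## 6 Discussion

A Jacobian test reports non-identifiability on both sides of $d=k$, but the consequences for learning differ. With $d=k/2$, the sentences cannot tell us whether a category emits one word or many. With $d=2k$, they determine the productions and emissions to within $\Theta(1/\log k)$ on average over the categories.

Our results concern the uniform distribution over the grammars of [1]. They leave open the window $d=(1+o(1))k$ beyond part (a), and the exact rate for $d>k^{1+c}$. They are also information-theoretic. The proof of Lemma 1 finds the parameters up to a change of basis by linear algebra, and Theorem 1 says that any basis making them nonnegative is nearly correct. We do not know how to find such a basis efficiently near the threshold.

### References

[1] D. Hsu, S. M. Kakade, and P. Liang. Identifiability and unmixing of latent parse trees. *NIPS*, 2012.

[2] R. Bailly, A. Habrard, and F. Denis. A spectral approach for probabilistic grammatical inference on trees. *ALT*, 2010.

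[3] S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. Spectral learning of latent-variable PCFGs. *ACL*, 2012.

[4] R. Bailly, X. Carreras, F. M. Luque, and A. Quattoni. Unsupervised spectral learning of WCFG as low-rank matrix completion. *EMNLP*, 2013.

[5] A. Clark and N. Fijalkow. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 2020.

[6] J. T. Parley, F. Cagnetta, and M. Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065, 2026.

[7] E. DeGiuli. Random language model. *Phys. Rev. Lett.*, 2019.

[8] D. Mond, J. Smith, and D. van Straten. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proc. R. Soc. A*, 2003.

[9] D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NIPS 16*, 2004.

[10] R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. arXiv:1902.02868.

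[11] W. Ding, P. Ishwar, and V. Saligrama. Most large topic models are approximately separable. *ITA*, 2015.

[12] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[13] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 2009.

[14] R. Latała. Some estimates of norms of random matrices. *Proc. AMS*, 2005.

[15] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, and R. Vershynin. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.*, 2005.

[16] R. McEliece, E. Posner, E. Rodemich, and S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inf. Theory*, 1987.

[17] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

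## A Proof of Theorem 1(b)

Assume $d\ge(1+\delta)k$. By Lemma 1, it suffices to bound $\operatorname{dist}(\theta,\theta^G)$ simultaneously for all feasible $G$. We first remove the few ill-conditioned directions of $G$ (A.1). We then derive constraints from the productions (A.2) and from the emissions (A.3). Together they force $G$ to be close to a permutation (A.4), which bounds the distance (A.5).

For $k\times k$ matrices we use the normalized quantities
$$\langle U,V\rangle=\tfrac1k\operatorname{tr}(U^\top V),\quad |U|_2^2=\langle U,U\rangle,\quad |U|_1=\tfrac1k\|U\|_1,\quad |U|_*=\tfrac1k\sum_r\sigma_r(U),\quad |U|_{\rm col}=\tfrac1k\sum_i\|Ue_i\|_2 .$$
They satisfy $|U|_*\le|U|_{\rm col}\le|U|_1$. We often use Schur's test: $\|U\|$ is at most the largest $\ell_1$ norm of a row or column. Put $\eta=k^{-1/100}$.

All nets below cover a bounded number of $k\times k$ matrices of polynomial norm, at scale $k^{-30}$. They have size $\exp(Ck^2\log k)$, and we choose their points inside the set being covered.

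### A.1 Removing ill-conditioned directions

For $J\subseteq[k]$, let $I_J$ be the corresponding coordinate projection.

**Lemma 3.** *W.h.p., every feasible $G$ has $\max_i\|h_i\|_2\le C$. Moreover, there are a set $J$ and an orthogonal projection $Q$ of rank at least $(1-\eta)k$ such that the rows of $I_J-Q$ have norm at most $2k^{-1/64}$, and $\tilde G:=QG$ satisfies $\|\tilde G\|\le k^{1/8}$.*

*Proof.* By (1), $\|\Omega h_i\|_1\le2d$, so Lemma 2 gives the first claim.

*A crude bound.* Let $P$ be as in Lemma 1, and view each column of $B$ as a $k\times k$ matrix. Condition on $\pi$ and on the row sums of these matrices, which are all at least $1/(2k)$ w.h.p. The rows of $P$ are then independent. Each has the form $\sum_aw_aV_a$, where $w\ge0$, $\sum_aw_a^2\ge1/(4k^3)$, and the $V_a$ are independent and uniform on the simplex.

Since $\mathbb EV_aV_a^\top\succeq I/(k^2+k)$, the projection of a row onto a unit vector has second moment at least $k^{-6}$. This projection is log-concave, so it lies in $[-k^{-5},k^{-5}]$ with probability $O(k^{-2})$ [17]. Thus w.h.p. each row of $P$ is at distance at least $k^{-5}$ from the span of the others, and $\|P^{-1}\|\le k^6$. Now $P=HP'H^\top$, where $P'$ is nonnegative with total sum 1. Hence $\|G\|=\|P'H^\top P^{-1}\|\le k^7$.

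*Few large singular values.* Fix an $N\times N$ matrix $A$. By Cauchy–Binet, it has an $n\times n$ minor of magnitude at least $\sigma_n(A)^n/\binom Nn$. Condition on the entries of $\xi$ outside the columns of this minor. The exponential density is at most 1, so
$$\mathbb P(\|A\xi\|_1\le2N)\le\frac{(4N)^n}{n!}\binom Nn\sigma_n(A)^{-n}\le\Big(\frac{4e^2N^2}{n^2\sigma_n(A)}\Big)^n .$$
For feasible $G$, we have $X'=A\xi$ and $\|X'\|_1=N$, where $A=H_0^\top\otimes G\otimes G$ and $H_0$ is $H$ with its rows divided by the slice averages. A union bound over a net of pairs $(H_0,G)$ shows that, w.h.p., every such $A$ has $\sigma_n(A)\le C(N/n)^2$ for all $n\ge\frac14k^2\log k$.

Let $m=\lceil k/2\rceil$. Since $\sigma_m(H)\sigma_m(G)\ge1$, we have $\sigma_{rm^2}(A)\ge\sigma_r(G)/2$. Therefore
$$\sigma_r(G)\le C(k/r)^2\qquad(r\ge\log k).$$

*Choosing $J$.* Let $\lambda=k^{-1/4}$, $\rho=k^{-1/32}$ and $f(J)=\log\det(I+\lambda G^\top I_JG)$. The two bounds above give
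$$f([k])\le C\log^2k+\sum_{r\ge1}\log(1+C\lambda k^4/r^4)\le Ck^{15/16}.$$
Choose $J$ to minimize $f(J)+\rho(k-|J|)$. Then $k-|J|\le Ck^{31/32}$. Deleting $j\in J$ changes $f$ by $\log(1-\ell_j)$, where $\ell_j=\lambda g_j^\top(I+\lambda G^\top I_JG)^{-1}g_j$ is the ridge leverage score. Minimality gives $\ell_j\le\rho$.

Let $Q_1$ project onto the left singular vectors of $I_JG$ with singular value above $\lambda^{-1/2}$. It is supported on $J$, and its diagonal entries are at most $2\ell_j\le2\rho$. So its rank is at most $2\rho k$, and its rows have norm at most $\sqrt{2\rho}$. Take $Q=I_J-Q_1$. ∎

### A.2 The constraint from the productions

The matrix $G$ depends on $\xi$, but it has only $k^2$ entries. The next lemma lets us exchange $\xi$ for a nearby array that behaves as if it were independent of $G$.

**Lemma 4.** *Fix at most $\exp(Ck^2\log k)$ Borel sets, each containing $\xi$ with probability at least $k^{-C}$. W.h.p., $\xi$ is within Euclidean distance $C'k\log k$ of every one of them, where $C'$ depends only on $C$.*

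*Proof.* Write $\xi_s=\|z_s\|_2^2/2$ with independent standard Gaussians $z_s\in\mathbb R^2$. Restrict to the event $\|\xi\|_\infty\le(C+4)\log k$, which fails with probability at most $k^{-C-1}$. On this event, $z\mapsto\xi$ is $O(\sqrt{\log k})$-Lipschitz. Gaussian concentration [12] gives $\mathbb P(\operatorname{dist}(z,\mathcal K)>u)\le e^{-u^2/4}/\mathbb P(\mathcal K)$ for any set $\mathcal K$. Take $u$ to be a large multiple of $k\sqrt{\log k}$ and apply a union bound. ∎

For a vector with entries in $(-1,1)$, let $\Lambda(u)=-\sum_a\log(1-u_a^2)$. Call $U$ a *test matrix* if $\|U\|\le k^\gamma$ and every column $u$ has $\Lambda(u)\le\gamma\log k$. The absolute constant $\gamma\in(0,1/100]$ is chosen in the next proof.

**Proposition 1 (Production inequality).** *W.h.p., the following holds for every feasible $G$. If one of $U_1,U_2,U_3$ is a test matrix and the other two are orthogonal, then*
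$$\langle U_1,H\rangle\,\langle U_2,\tilde G^\top\rangle\,\langle U_3,\tilde G^\top\rangle\le1+\eta .$$

*Proof.* We construct nonnegative weights of mean 1 and pair them with $X'$.

*One-dimensional weights.* Reweight the exponential distribution by a factor proportional to $e^{-t\min(x,2)}$. Its mean is analytic in $t$ and has negative derivative. It tends to 3 as $t\to-\infty$ and is asymptotic to $1/t$ as $t\to\infty$. So for $z\in(-2,1)$ there is a unique $t(z)$ giving mean $1-z$. Let $\varphi_z$ be the corresponding density relative to the exponential distribution.

We have $t(0)=0$, and both $t(z)$ and $\sup\varphi_z$ are $O(1/(1-z))$ as $z\to1$. Fix $q=1000$. Then for $|z|<1$,
$$|t(z)-t'(0)z|\le\frac{Cz^2}{1-z^2},\qquad \mathbb E\varphi_z^q\le(1-z^2)^{-C}, \tag{3}$$
with absolute constants. Near $z=0$, the second bound holds because $\mathbb E\varphi_z=1$ makes the linear term vanish.

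*Weights on productions.* Fix a deterministic tuple $(J,Q,H,\tilde G,U_1,U_2,U_3)$ satisfying the norm bounds of Lemma 3 and the hypothesis on the $U_i$. Define the $N\times N$ matrices
$$\mathbf Z=(U_1\otimes U_2\otimes U_3)^\top,\qquad \mathbf A=H^\top\otimes\tilde G\otimes\tilde G,\qquad \mathbf D=I\otimes(Q\otimes Q-I_J\otimes I_J).$$
Let $\Phi$ be the product in the statement, so that $\mathbf Z\cdot\mathbf A=N\Phi$. We have $\|\mathbf Z\|\le k^\gamma$ and $\|\mathbf A\|_2\le Ck^{7/4}$, and the rows of $\mathbf D$ have norm at most $4k^{-1/64}$. By convexity of $-\log(1-x)$, tensoring with a unit vector does not increase $\Lambda$. So every row of $\mathbf Z$ has $\Lambda\le\gamma\log k$.

For an independent copy $\xi'$ of $\xi$, set
$$y_s=\prod_r\varphi_{\mathbf Z_{sr}}(\xi'_r)\ge0\qquad(s\in[k]^3).$$
Then $\mathbb Ey_s=1$ and $\mathbb E(y_s-1)\xi'_r=-\mathbf Z_{sr}$. By (3), $\|y_s\|_{L^q}\le k^{C\gamma}$.

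Let $\mathbf T$ have entries $t(\mathbf Z_{sr})$. The squared entries of $\mathbf Z$ have row and column sums at most $k^{2\gamma}$, and $1/(1-\mathbf Z_{sr}^2)\le k^\gamma$. So (3) and Schur's test give $\|\mathbf T\|\le Ck^{3\gamma}$. For fixed $a$, the gradient of $a\cdot y$ has norm at most $\|\mathbf T\|(\sum_sa_s^2y_s^2)^{1/2}$. By (P2) and Minkowski's inequality, we can choose $\gamma$ so that
$$\|a\cdot(y-1)\|_{L^q}\le k^{0.002}\|a\|_2 . \tag{4}$$

Now consider
$$\Psi(\xi')=(y-1)\cdot\mathbf A\xi'+k^{1.1}\|\mathbf A^\top(y-1)\|_2+N\|\mathbf D(y-1)\|_\infty+\|y-1\|_2 .$$
The first term has mean $-N\Phi$. By (4), the others have means at most $Ck^{2.852}$, $4N^{1+1/q}k^{0.002-1/64}$ and $k^{1.502}$, respectively. Thus $\mathbb E\Psi\le-N\Phi+o(N\eta)$. The variance of $\Psi$ is polynomial in $k$, so Cantelli's inequality gives $\mathbb P(\Psi\le\mathbb E\Psi+1)\ge k^{-C}$.

*Applying the weights.* Apply Lemma 4 to these events, over a net of tuples for each $J$. Given an actual tuple, take the nearest net tuple. We obtain $\xi'$ with $\|X-\xi'\|_2\le k^{1.1}$ and $\Psi(\xi')\le\mathbb E\Psi+1$. Let $y=y(\xi')$. The last term of $\Psi$ absorbs the rounding errors in $\mathbf A$ and $\mathbf D$, so the actual tuple satisfies
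$$(y-1)\cdot\mathbf AX+N\|\mathbf D(y-1)\|_\infty\le-N\Phi+o(N\eta).$$
On the other hand, $\mathbf AX=(I\otimes I_J\otimes I_J)X'+\mathbf DX'$, and $\mathbf D$ is symmetric. Since $y-1\ge-1$ and $X'$ is nonnegative with sum $N$, the left side is at least $-N$. ∎

### A.3 The constraint from the emissions

Let $K$ and $K'$ be large constants, and put
$$\tau=K^5\max\{k/(d\log k),\ k^{-c_0}\},$$
where $c_0\le\gamma/30$ is small in terms of $K$. Then $\eta\le\tau=o(1)$. Below, $C$ does not depend on $K$, $K'$ or $c_0$.

Call $W$ *diffuse* if its entries have magnitude at most $k^{-1/4}$, its columns have norm at most $K^{-2}\sqrt{\log k}$, and $\|W\|\le\tau^{-2}$. Let
$$\nu=\max\{\langle W,H\rangle: W\text{ diffuse}\}\ge0 .$$

**Lemma 5.** *W.h.p., for every feasible $G$ and every nonnegative $S$ with row and column sums at most 1,*
$$-|S|_1/K'-\nu\ \le\ \langle S,H\rangle\ \le\ |S|_1+C\tau+\nu . \tag{5}$$

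*Proof.* Let $\mathcal I_a=\{x:\omega_{xa}\le\tau\}$ be the words that state $a$ rarely emits. W.h.p. $|\mathcal I_a|\in[\tau d/2,2\tau d]$ for all $a$, and the corresponding rows of $\Omega$ satisfy
$$\|\Omega_{\mathcal I_a}\|\le C\sqrt{k+\tau d}. \tag{6}$$
Indeed, with $D$ as in Lemma 2, $\Omega D=(\omega-1)-\mathbf 1w^\top$ where $\|w\|_2\le C$. On the rows $\mathcal I_a$, column $a$ of $\omega-1$ is bounded by 1. The other columns are independent of $\mathcal I_a$, so (P3) applies to them.

Write the average of these rows of $\Omega$ as $u_ae_a+n_a$, where $n_a$ vanishes in coordinate $a$. Then $u_a=-1+O(\tau)$. We claim that the matrix $V$ with columns $n_a$ is diffuse.

- By (P1), its entries are $O(\log k/\sqrt{\tau d})$, which is at most $k^{-1/4}$.
- By (6), its columns have norm at most $C+CK^{-5/2}\sqrt{\log k}$.
- Let $Y$ be the indicator matrix of the sets $\mathcal I_a$. Then $\Omega^\top Y=\Omega^\top(Y-\mathbb EY)$, so (P3) gives $\|V\|\le C/\tau$.

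Averaging $1+\Omega h_i\ge0$ over $\mathcal I_a$ gives $H_{ai}\le1+C\tau+n_a\cdot h_i$. Multiply by $S_{ai}/k$ and sum. Since $VS$ is also diffuse, we get the upper bound.

For the lower bound, use the sets $\{x:\omega_{xa}\ge2K'+2\}$ instead. These contain a constant fraction of the words. The same estimates show that the new $V$ has bounded norm and is diffuse, while now $u_a\ge K'$. Hence $H_{ai}\ge-1/K'-(n_a/u_a)\cdot h_i$, and we sum as before. ∎

### A.4 The change of basis is nearly a permutation

The next argument is deterministic, given the preceding events.

**Proposition 2.** *For every feasible $G$, after relabeling the states of $\theta^G$, each of $H$ and $G^\top$ has the form $I+E_1+E_2+E_3$ with*
$$|E_1|_1+\sqrt{\log k}\,|E_2|_{\rm col}\le C\tau,\qquad \operatorname{rank}E_3\le k^{1-\gamma/3}.$$

*Proof.* **Step 1: eliminating $\tilde G$.** Let $\alpha=|H|_*\le C$ and $\beta=|\tilde G|_*$. Let $Z$ be the orthogonal polar factor of $H$, and put $M=\alpha Z$. The numbers $s_j=\sigma_j(H)/\alpha$ have average 1. Define
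$$\kappa=\tfrac1k\sum_j\min\{(s_j-1)^2,|s_j-1|\}\le2 .$$
Splitting the singular values according to whether $|s_j-1|\le1$ gives, for every $W$,
$$|\langle W,H-M\rangle|\le C\big(\sqrt\kappa\,|W|_2+\kappa\|W\|\big). \tag{7}$$

For $s>0$ we have $\min\{1/s,3\}\ge2-s+\frac12\min\{(s-1)^2,|s-1|\}$. Since $G-\tilde G$ has rank at most $\eta k$, interlacing yields
$$\alpha\beta\ge\tfrac1k\sum_j\min\{1/s_j,3\}-3\eta\ge1+\kappa/2-3\eta .$$
Use polar factors as the two orthogonal matrices in Proposition 1. Every test matrix $U$ then satisfies
$$\langle U,H\rangle\le\frac{1+\eta}{\beta^2}\le\alpha^2(1-\kappa/4+C\eta),\qquad \langle U,\tilde G^\top\rangle\le1+C\eta . \tag{8}$$
Taking $U=Z/2$ shows that $\alpha\ge1/3$.

Now let $U$ have entries in $[-1,1]$ and $\|U\|\le K$, and let $W$ be diffuse. We claim that $(1-\tau)(U+KW)$ is a test matrix. Its norm is at most $2K\tau^{-2}$, and its entries have magnitude at most $1-\tau/2$. At most $9K^2$ entries per column have magnitude above $1/2$. So each column has
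$$\Lambda\le9K^2\log(2/\tau)+4K^2+4K^{-2}\log k\le\gamma\log k,$$
provided $K$ is large and then $c_0$ is small. By (8),
$$\langle U,H\rangle+K\nu\le\alpha^2(1-\kappa/4)+C\tau . \tag{9}$$

Let $M^{\circ2}$ be the entrywise square of $M$. The matrix $M^{\circ2}/\alpha^2$ is doubly stochastic, and $\langle M,H\rangle=\alpha^2$. Combining (9) with the upper bound in (5) gives
$$\langle U-2M+M^{\circ2},H\rangle+\alpha^2\kappa/4+(K-\alpha^2)\nu\le C\tau . \tag{10}$$

**Step 2: $M$ is nearly a 0/1 matrix.** We apply scalar functions to $M$ entrywise. If $|f(x)-ax|\le Cx^2$ with $|a|\le C$, then $\|f(M)\|\le C$ by Schur's test. This covers the functions $u_2,u_4,w$ below, and we take $K$ larger than the resulting bound and than $3\alpha^2+1$.

Let $e(x)$ be the distance from $x$ to $\{0,1\}$, and put $\Delta=|e(M)|_2^2$. Let $u_m(x)$ be $mx$ clipped to $[-1,1]$, and define
$$r(x)=u_2(x)-2x+x^2 .$$
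This equals $x^2$ for $|x|\le\frac12$, equals $(1-x)^2$ for $x\ge\frac12$, and equals $x^2+2|x|-1$ for $x\le-\frac12$. Hence $e^2\le r\le2e^2\le2x^2$.

The lower bound in (5) therefore applies to $r(M)/(2\alpha^2)$, giving $\langle r(M),H\rangle\ge-2\Delta/K'-2\alpha^2\nu$. The same bound holds for $r_-(x)=r(x)\mathbb I[x<0]$. Taking $U=u_2(M)$ in (10) yields
$$\kappa+\nu\le C(\tau+\Delta/K'). \tag{11}$$

Next let $w=u_4-u_2+r-2r_-$, so that $u_4(x)-2x+x^2=w(x)+2r_-(x)$. Taking $U=u_4(M)$ in (10) and using (11) yields
$$\langle w(M),H\rangle\le C(\tau+\Delta/K').$$
In $xw(x)=x(u_4(x)-u_2(x))+|x|r(x)$, both terms are nonnegative. The first equals $2x^2$ when $|x|\le\frac14$, and the second is at least $e(x)^2/4$ otherwise. Thus $\langle w(M),M\rangle\ge\Delta/4$. Also $|w(x)|\le Ce(x)$ for $|x|\le\alpha$. By (7),
$$\Delta\le C\big(\tau+\Delta/K'+\sqrt{\kappa\Delta}+\kappa\big).$$
Together with (11), for $K'$ large, this gives
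$$\Delta+\kappa+\nu\le C\tau .$$

**Step 3: the 0/1 matrix is nearly a permutation.** Let $A=\mathbb I[M\ge\frac12]$. Then $|A-M|_2^2=\Delta$, and $\|A\|\le C$ because $0\le A\le4M^{\circ2}$. So both $A^\top A$ and $AA^\top$ are within $C\sqrt\tau$ of $\alpha^2I$ in $|\cdot|_2$.

Their entries are nonnegative integers, and $\alpha\ge1/3$. Hence at most $C\tau k$ rows of $A$ vanish, and at most $C\tau k$ of its ones share a row or column with another one. Thus $A$ differs from a permutation matrix in at most $C\tau k$ entries. Relabel so that this permutation is $I$, which preserves all the inequalities above. Then $|M-I|_2$, $|\alpha-1|$ and $|Z-I|_2$ are all $O(\sqrt\tau)$.

**Step 4: the diagonals.** By (7),
$$\alpha-\langle I,H\rangle=\langle Z-I,H\rangle=\tfrac\alpha2|Z-I|_2^2+\langle Z-I,H-M\rangle=O(\tau).$$
Taking $U=Z$ in (9) gives $\alpha\ge1-C\tau$. Taking $S$ to be a diagonal 0/1 matrix in (5) gives $\frac1k\sum_i(H_{ii}-1)_+\le C\tau$. Therefore
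$$\alpha=1+O(\tau),\qquad \tfrac1k\sum_i|H_{ii}-1|\le C\tau .$$

**Step 5: the remaining entries.** Let $\mathcal W$ be the set of matrices with entries in $[-1,1]$, column norms at most $\sqrt{\log k}$, and spectral norm at most $k^{\gamma/2}$. If $W_0$ is the off-diagonal part of $W\in\mathcal W$, then $(1-\tau)I+\frac12\sqrt\gamma\,W_0$ is a test matrix. By (8) and Step 4,
$$\langle W,H-I\rangle\le C\tau\qquad(W\in\mathcal W). \tag{12}$$
Since $\mathcal W$ contains the orthogonal matrices, $|H-I|_*\le C\tau$. Also $\beta\le1+C\tau$, by (8) with $U=(1-\tau)I$.

Let $R$ project onto the left singular vectors of $\tilde G$ with singular value at most 2. Let $k\Sigma$ be the sum of the other singular values, so that $|I-R|_*\le\Sigma/2$. Since $\tilde GH=Q$,
$$|R\tilde G-R|_*=|R\tilde G(I-H)+R(Q-I)|_*\le C\tau .$$
Hence $\beta=|R\tilde G|_*+\Sigma\ge1+\Sigma/2-C\tau$. It follows that $\Sigma\le C\tau$ and $|\tilde G-I|_*\le C\tau$. In particular, $\frac1k\sum_j|\tilde G_{jj}-1|\le C\tau$. The second inequality in (8) now gives (12) with $\tilde G^\top$ in place of $H$.

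The set $\mathcal W$ is an intersection of three norm balls, so its support function is the infimal convolution of the three dual norms. Thus each of $H-I$ and $\tilde G^\top-I$ can be written as $E_1+E_2+E_3$ with
$$|E_1|_1+\sqrt{\log k}\,|E_2|_{\rm col}+k^{\gamma/2}|E_3|_*\le C\tau .$$
Move the part of $E_3$ with singular values below $\tau/\log k$ into $E_2$. What remains has rank at most $Ck^{1-\gamma/2}\log k$. Finally, $G-\tilde G$ has rank at most $\eta k$. ∎

### A.5 From the change of basis to the parameters

Proposition 2 leaves a low-rank term of unknown size. We control its effect by one more use of nonnegativity. Call a matrix or three-way array *thin* if it is a sum of at most $k^{1-\gamma/4}$ terms, each the outer product of a vector in one mode with an array in the remaining modes.

**Lemma 6.** *Let $\zeta$ be $\omega$ or $\xi$, and let $n$ be its number of entries. W.h.p., the following holds for every nonnegative array $\zeta'=\zeta+\psi+\mu$ with sum $n$. If $\mu$ is thin and*
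$$\|\psi\|_1\le C\tau n,\qquad \sum_{s:\,\zeta_s\le\tau}|\psi_s|\le C\tau^2n, \tag{13}$$
*then $\|\zeta'-\zeta\|_1=O(\tau n)$.*

*Proof.* The entries of $\mu+u$, for thin $\mu$ and scalar $u$, are quadratic polynomials in $v=O(nk^{-\gamma/4})$ variables. By Warren's theorem [18], they have at most $(8en/v)^v\le\exp(nk^{-\gamma/5})$ strict sign patterns. This also bounds the number of sets $T=\{s:\mu_s<-u\}$.

Let $p=1-e^{-\tau}$. By Hoeffding's inequality, w.h.p. every such $T$ contains at least $p|T|-nk^{-\gamma/11}$ indices with $\zeta_s\le\tau$. There are at most $2\tau n$ such indices in all, and nonnegativity gives $(\mu_s)_-\le\tau+|\psi_s|$ at each of them. Integrating over $u\in[0,\log k]$, we obtain
$$p\sum_s\min\{(\mu_s)_-,\log k\}\le C\tau^2n+nk^{-\gamma/11}\log k=O(\tau^2n).$$
Since $\zeta'\ge0$,
$$(\zeta_s-\zeta'_s)_+\le|\psi_s|+\min\{(\mu_s)_-,\log k\}+(\zeta_s-\log k)_+ .$$
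W.h.p. the last terms sum to at most $\tau n$, and $|\sum_s\zeta_s-n|\le\tau n$. So the positive part of $\zeta-\zeta'$ has sum $O(\tau n)$, and hence so does the negative part. ∎

**Emissions.** Decompose $H$ by Proposition 2. By (1), $dO'=\omega+\psi+\mu$ with
$$\psi=(dO-\omega)+\Omega(E_1+E_2),\qquad \mu=\Omega E_3 .$$
The matrix $\mu$ is thin. The first bound in (13) follows from $|dO-\omega|\le Ck^{-1/3}\omega$ and $\|\Omega v\|_1\le Cd\|v\|_2$. For the second, we use
$$\sum_{x\in\mathcal I_i}|(\Omega v)_x|\le C\tau d\,\min\{\|v\|_1,\ \sqrt{\log k}\,\|v\|_2\}.$$
The $\ell_2$ bound here comes from (6) and Cauchy–Schwarz. The $\ell_1$ bound holds because $|\Omega_{xa}|\le2+\Omega_{xa}$, and each column of $\Omega$ has average at most $k^{-1/4}$ over $\mathcal I_i$, as shown in Lemma 5. Apply this to column $i$ of $E_1$ and of $E_2$, and sum over $i$. Lemma 6 then gives $\|O'-O\|_1\le C\tau k$.

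**Productions.** Let $E$ and $F$ be the matrices $E_1+E_2$ for $H$ and $G^\top$, respectively. Their $|\cdot|_{\rm col}$ norms are at most $C\tau$, so each has at most $k^{1-\gamma}$ singular values above $k^\gamma$. Project these away on the left, which does not increase column norms, and add the removed parts to the low-rank terms. Put
$$\mathbf A_0=\big((I+E)\otimes(I+F)\otimes(I+F)\big)^\top .$$
Then $\|\mathbf A_0\|\le k^{0.04}$, and the average row norm of $\mathbf A_0-I$ is at most $(1+C\tau)^3-1=O(\tau)$. We have $X'=\xi+\psi+\mu$ with
$$\psi=\mathbf A_0(X-1)-(\xi-1),\qquad \mu=(X'-\mathbf A_0X)+\mathbf A_0\mathbf 1-\mathbf 1 .$$
Replacing the three tensor factors one at a time shows that $\mu$ is thin. Also $\|\psi\|_2\le k^{1.6}$.

For fixed $E,F$ and an independent copy $\xi'$ of $\xi$, let $\psi'=(\mathbf A_0-I)(\xi'-1)$. By a second-moment bound, $\mathbb E|\psi'_s|$ is at most the norm of row $s$ of $\mathbf A_0-I$. This remains true conditionally on any value $\xi'_s\le2\tau$. So with probability at least $1/2$,
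$$\sum_s|\psi'_s|\big(1+\tau^{-1}\mathbb I[\xi'_s\le2\tau]\big)\le C\tau N .$$

Apply Lemma 4 over a net of pairs $(E,F)$. For the actual pair, we obtain a nearby net pair and an array $\xi'$ satisfying this bound, with $\|\xi-\xi'\|_2\le Ck\log k$. Then $\|\psi-\psi'\|_2\le k^{1.1}$, so $\|\psi-\psi'\|_1\le k^{2.6}$.

At most $(Ck\log k/\tau)^2$ indices have $\xi_s\le\tau$ and $\xi'_s>2\tau$. By Cauchy–Schwarz, they contribute at most $Ck^{2.6}\log k/\tau$ to $\|\psi\|_1$. Both error terms are $o(\tau^2N)$, so (13) holds. Lemma 6 gives $\|B'-B\|_1\le C\tau k$.

Thus w.h.p. every feasible $G$ has $\operatorname{dist}(\theta,\theta^G)\le C\tau$. Since $K$ and $c_0$ depend only on $\delta$, Theorem 1(b) follows. ∎
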